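\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}\newcommand{\W}{\mathcal W_2}\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}\newcommand{\U}{\mathbf U}
\newcommand{\HH}{\mathbf H}\newcommand{\h}{\mathbf h}\newcommand{\ba}{\mathbf a}
\newcommand{\Var}{\operatorname{Var}}\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\cost}{\operatorname{cost}}
\newcommand{\df}{\mathrm{def}}\newcommand{\adf}{\overline{\mathrm{def}}}
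\newcommand{\bD}{\overline\Delta}

\title{Multivariate Signed-Ranks: Deficiency via Optimal Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian data, the univariate normal scores test wastes only about $\frac12\log\log n$ of its $n$ observations (Albers, Bickel and van Zwet, 1976). Huang and Sen (2023) used optimal transport to define signs and ranks for any compact group $\G$ of $p\times p$ orthogonal matrices. Their generalized Wilcoxon signed-rank (GWSR) test has Pitman efficiency one at the Gaussian, whichever symmetry is tested. We ask how many observations it wastes. We show that this number, the Hodges--Lehmann deficiency, is asymptotically $1/p$ times the expected value of the transport problem that defines the signs and ranks. Its order is $\log\log n$, $\log^2n$ or $n^{1-2/d}$ according as the dimension $d$ of $\R^p/\G$ is one, two or larger. For finite groups and random reference points it is asymptotically proportional to $|\G|^{-2/p}$. With the best reference points, which generalize the exact normal scores, the GWSR test has asymptotically the least deficiency among all tests based on these signs and ranks. The main tool is that optimal transport order statistics are jointly log-concave.
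\end{abstract}

\section{Introduction}
Two tests with Pitman efficiency one need not be equally good. Hodges and Lehmann \cite{HL} proposed to compare such tests by the \emph{difference} of the sample sizes at which they have equal power, and called it the deficiency. Albers, Bickel and van Zwet \cite{ABZ} computed it for the one-sample normal scores test against the $t$-test and found $\frac12\log\log n+O(1)$. On the real line, replacing Gaussian data by signs and ranks therefore costs almost nothing.

Huang and Sen \cite{HS} extended signs and ranks to $\R^p$. Given a compact group $\G\subset{\rm O}(p)$, data $X_1,\dots,X_n$ and a \emph{grid} of reference points $h_1,\dots,h_n$, they solve
\begin{equation}\label{eq:OT}
\min\Big\{\sum_{j=1}^n|X_{\sigma(j)}-Q_jh_j|^2:\ Q_1,\dots,Q_n\in\G,\ \sigma\text{ a permutation}\Big\}.
\end{equation}
The observation $X_{\sigma(j)}$ receives the sign $Q_j$, the rank $h_j$ and the signed-rank $Q_jh_j$. Their GWSR test is based on the sum of the signed-ranks, and is distribution-free under the hypothesis that the law of the data is $\G$-invariant. The main examples are central symmetry ($\G=\{\pm I\}$), sign symmetry (diagonal sign matrices) and spherical symmetry ($\G={\rm O}(p)$).

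With a Gaussian grid and Gaussian data, the GWSR test has Pitman efficiency one relative to Hotelling's $T^2$ \cite[Proposition 3.2]{HS}. This value depends neither on the group nor on how the grid is drawn. Yet the simulations in \cite[Section 4]{HS} suggest that the group matters. In Gaussian examples with $p=50$, $n=200$ and a random grid, the GWSR test has power $0.41$ against Hotelling's $0.97$ under central symmetry, but $0.68$ against $0.54$ under spherical symmetry. This leads to our question: \emph{how many observations do these signs and ranks waste, and how does the number depend on the group?}

We answer it for Gaussian shifts, with $p$ and $\G$ fixed and $n\to\infty$. Deficiencies in the following summary refer to power averaged over the direction of the shift.
\begin{enumerate}
\item Log-concavity: the order statistics associated with \eqref{eq:OT} are jointly log-concave whenever the data are, for every group and grid (Theorem \ref{thm:lc}).
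\item Deficiency is transport cost: the deficiency of the GWSR test is asymptotically $1/p$ times the null expectation of \eqref{eq:OT} (Theorem \ref{thm:def}).
\item Optimality: no test based on the signs and ranks of any grid does asymptotically better than the GWSR test on the grid of least expected cost (Theorem \ref{thm:opt}). A random grid loses at most a factor of two.
\item Three regimes: the deficiency has order $\log\log n$, $\log^2n$ or $n^{1-2/d}$ according as $d=\dim(\R^p/\G)$ is $1$, $2$ or at least $3$ (Theorem \ref{thm:rates}).
\item Finite groups: with a random grid and $p\ge2$, the deficiency is asymptotically proportional to $|\G|^{-2/p}$ (Theorem \ref{thm:finite}).
\end{enumerate}
For instance, with the random Gaussian grids of \cite{HS} in the plane, the test wastes asymptotically
\[
\tfrac18\log^2n,\qquad \tfrac1{16}\log^2n,\qquad \tfrac12\log\log n
\]
observations under central, sign and spherical symmetry, respectively.

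\subsection{Literature Review}
\textbf{Deficiency of rank tests.} The univariate theory is due to Albers, Bickel and van Zwet \cite{ABZ} for one sample, and to Bickel and van Zwet \cite{BZ} for two. For $p=1$ their Edgeworth expansions are more precise than our results. We borrow their device of conditioning on the order statistics. Their analysis then relies on the explicit law of univariate order statistics; we use log-concavity in its place.

\textbf{Optimal transport ranks.} These ranks were developed in \cite{Hallin,DS}, and Pitman efficiencies were obtained in \cite{DBS,HS}. Hallin and Mordant \cite{HM} stress that the grid matters in finite samples although it disappears from first-order asymptotics. They study this by simulation, and select spherical grids by minimizing a Wasserstein distance to the reference law. We know of no earlier deficiency result for optimal transport ranks with $p\ge2$.

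\textbf{Random matching.} For the trivial group and two Gaussian samples, the expected cost has order $\log\log n$ when $p=1$ \cite{BoL}, $\log^2n$ when $p=2$ \cite{Ledoux,Tal}, and $n^{1-2/p}$ when $p\ge3$ \cite{LZ}. Caglioti and Pieroni \cite{CP} found the planar constant. Our upper bound adapts the semigroup method of \cite{AST,Ledoux,LZ} to invariant functions. Exact constants require showing that the cost is local. For $p\ge5$ this was conjectured in \cite{BB} and recently proved by Xu \cite{Xu}, building on \cite{HGT}. We need a comparison of this kind for every $p\ge2$, and derive it from log-concavity. The device of reserving a small fraction of the mass to repair a partial matching comes from this literature; see \cite{AGT}.

\textbf{Gains from invariance.} For the $1$-Wasserstein distance on compact spaces, Chen et al.\ \cite{Chen} and Tahmasebi and Jegelka \cite{TJ} obtained bounds in which a finite group multiplies the sample size by its order. In \cite{TJ} the dimension is also replaced by that of the quotient. Theorem \ref{thm:finite} turns this principle into an asymptotic equality for quadratic Gaussian matching.

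\subsection{Organization of the Paper}
Section \ref{sec:order} introduces the order statistics and the best grid. Section \ref{sec:def} relates deficiency to transport cost, and Section \ref{sec:group} evaluates that cost. Appendix \ref{sec:proofs} contains the proofs, and Appendix \ref{sec:aux} a smoothing estimate used in two of them.

\section{Generalized Order Statistics and Normal Scores}\label{sec:order}
\subsection{Preliminaries}
Bold letters denote $n$-tuples of vectors, viewed as points of $\R^{np}$, and $\gamma=N(0,I_p)$. The letter $S$ denotes a uniform element of $\G$, and $\Pi(A)=\E[SAS^\top]$ for a matrix $A$. Note that $\Pi(A)$ commutes with $\G$. Positive constants $c,C$ do not depend on $n$.

Let $\Gamma$ be the compact group of maps $g=(Q_1,\dots,Q_n,\sigma)$ acting on $\R^{np}$ by $(g\mathbf x)_{\sigma(j)}=Q_jx_j$. Then \eqref{eq:OT} equals $\min_{g\in\Gamma}|\X-g\h|^2$. The tuple $\U$ of signed-ranks is the point of the orbit $\Gamma\h$ nearest to $\X$. It is unique for almost every $\X$, since it is the gradient of the support function of the orbit. Following \cite[Remark 2.2]{HS}, choose $\hat g=(S_1,\dots,S_n,\hat\sigma)$ uniformly from the coset $\{g:g\h=\U\}$. Knowing $\hat g$ amounts to knowing the signs and the ranks.

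\begin{definition}[Generalized order statistics]
The generalized order statistics are $\Y=\hat g^{-1}\X$, that is, $Y_j=S_j^\top X_{\hat\sigma(j)}$.
\end{definition}

For $p=1$, $\G=\{\pm1\}$ and $0<h_1<\dots<h_n$, these are the ordered absolute values. Under $\G$-symmetry, $(g\hat g,\Y)$ has the law of $(\hat g,\Y)$ for each $g\in\Gamma$. Hence $\hat g$ is uniform on $\Gamma$ and independent of $\Y$; compare \cite[Proposition 2.2]{HS}.

\subsection{Log-Concavity}
Although $\Y$ comes from a combinatorial optimization, its density has a simple form (see Appendix \ref{pf:lc} for the proof).

\begin{theorem}[Log-concavity of order statistics]\label{thm:lc}
For every $\G$ and $\h$ there are a linear subspace $\mathcal N\subset\R^{np}$ and a log-concave function $\kappa:\mathcal N\to[0,\infty)$ with the following property. If the $X_i$ are i.i.d.\ with a $\G$-invariant density $f$, then $\Y$ has density $\kappa(\mathbf y)\prod_jf(y_j)$ on $\mathcal N$.
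\end{theorem}

From now on, $\E$ refers to $X_i\sim\gamma$ unless indicated otherwise. Put $\ba=\E\Y$ and $K=\Cov(\Y)$. The law of $\Y$ is a standard Gaussian times a log-concave factor. The Brascamp--Lieb variance inequality \cite{BL}, applied to this law and to its exponential tilts, gives
\begin{equation}\label{eq:BL}
\Var F(\Y)\le\E|\nabla F(\Y)|^2,\qquad K\preceq I,\qquad \E e^{\langle \mathbf v,\Y-\ba\rangle}\le e^{|\mathbf v|^2/2}.
\end{equation}

\subsection{The Best Grid}
Define the cost matrix, the expected cost and the total variance by
\[
D=\sum_i\E(X_i-U_i)(X_i-U_i)^\top,\qquad \Delta(\h)=\tr D=\E|\Y-\h|^2,\qquad \ell(\h)=\tr K.
\]
Thus $\Delta(\h)$ is the expectation of \eqref{eq:OT}. Let $\HH$ be an independent sample of size $n$ from $\gamma$, and put
\[
\Delta_n^*(\G)=\inf_{\h}\Delta(\h),\qquad \bD_n(\G)=\E\Delta(\HH).
\]
Signed-ranks depend only on the orbits of the grid points, so $\HH$ is equivalent to the random Gaussian grids used in \cite{HS}.

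\begin{prop}[Exact normal scores]\label{prop:grid}
Every grid satisfies $\Delta_n^*\le\ell(\h)=\Delta(\h)-|\ba-\h|^2$. The infimum $\Delta_n^*$ is attained, and every minimizer satisfies $h_j=\E Y_j$ for all $j$. Moreover $\Delta_n^*\le\bD_n\le2\Delta_n^*$.
\end{prop}

The proof is in Appendix \ref{pf:lc}. A best grid thus consists of its own expected order statistics. For $p=1$ and $\G=\{\pm1\}$ it is given by Fraser's normal scores \cite{Fraser}. The map $\h\mapsto\ba$ never increases $\Delta$; it is the usual fixed-point step for Wasserstein barycenters \cite{CD}.

\section{Deficiency of Tests Based on Signs and Ranks}\label{sec:def}
In this section $-I\in\G$, the level $\alpha\in(0,1)$ is fixed, and the alternatives are $X_i\sim N(\xi/\sqrt n,I)$. Let $\beta(\lambda)$ be the power of the level-$\alpha$ $\chi^2_p$ test at noncentrality $\lambda$. This function is smooth and $\beta'>0$. The $\chi^2$ test based on the mean of $n-k$ observations has power $\beta(|\xi|^2(1-k/n))$.

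\begin{definition}[Deficiency]
If a test has power $\pi_n(\xi)$ at $\xi\ne0$, define $\df_n(\xi)$ by
\[
\pi_n(\xi)=\beta\big(|\xi|^2(1-\df_n(\xi)/n)\big),
\]
with $\df_n(\xi)=n$ if $\pi_n(\xi)<\alpha$. For a fixed $r>0$, define $\adf_n$ in the same way from the average of $\pi_n$ over the sphere $|\xi|=r$.
\end{definition}

Hotelling's statistic is distributed as $(n-1)\chi_p^2(|\xi|^2)/\chi^2_{n-p}$, with independent numerator and denominator. A Taylor expansion in the denominator shows that its power is $\beta(|\xi|^2)+O(1/n)$, so its deficiency is bounded. All deficiencies below diverge, and so they may also be read as deficiencies relative to $T^2$.

\subsection{The GWSR Test}
Let $W_n=n^{-1/2}\sum_jS_jh_j$. Its null covariance is $\Sigma_n=n^{-1}\sum_j\Pi(h_jh_j^\top)$. We take the GWSR test to reject for large $W_n^\top\Sigma_n^{-1}W_n$, at exact level $\alpha$, randomizing on the boundary if necessary. Huang and Sen standardize by the limit of $\Sigma_n$; for a second-order comparison we use the exact matrix.

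Our starting point is a power formula for general scores, proved in Appendix \ref{pf:power}.

\begin{prop}[Power of linear signed-rank tests]\label{prop:power}
For each $n$ take any grid, and scores $b_1,\dots,b_n\in\R^p$ such that
\[
\frac1n\sum_j\Pi(b_jb_j^\top)=I,\qquad\sum_j|b_j|^4=O(n),\qquad\delta_n:=1+\E|\Y-\mathbf b|^2=o(n).
\]
Put $W=n^{-1/2}\sum_jS_jb_j$ and $B=n^{-1}\sum_j\Pi(b_ja_j^\top)$. The level-$\alpha$ test that rejects for large $|W|$ has power
$\beta(|B\xi|^2)+O(\sqrt{\delta_n}/n)$, uniformly for bounded $\xi$. The same holds with the $\chi_p^2$ critical value.
\end{prop}

No non-lattice condition is imposed, although $W$ is discrete for finite $\G$. Scores that are cheap to transport to a Gaussian sample are automatically far enough from every coarse lattice. The main result follows from this formula (see Appendix \ref{pf:def}).

\begin{theorem}[Deficiency is transport cost]\label{thm:def}
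Suppose that $\sum_j|h_j|^4=O(n)$ and $\Delta=\Delta(\h)=o(n)$. Then the GWSR test satisfies
\[
\df_n(\xi)=\frac{\xi^\top D\xi}{|\xi|^2}+O(e_n),\qquad\adf_n=\frac\Delta p+O(e_n),
\qquad e_n=\sqrt\Delta+\frac{\Delta^2}n+n\|\Sigma_n-I\|^2.
\]
In particular, for every $\alpha$ and $r$:
\begin{enumerate}
\item (Best grid) If $\h$ minimizes $\Delta$, then $\adf_n\sim\Delta_n^*/p$.
\item (Random grid) If the grid $\HH$ is drawn and then held fixed, then $p\,\adf_n/\bD_n\to1$ in probability.
\end{enumerate}
\end{theorem}

If $\G$ acts irreducibly, then $D$ is a multiple of $I$, and the leading term is the same in every direction.

\subsection{Second-Order Optimality}
One might hope to reduce the loss with other scores, a nonlinear statistic or a non-Gaussian grid. The next result, proved in Appendix \ref{pf:opt}, rules this out.

\begin{theorem}[Lower bound for all tests]\label{thm:opt}
Take any sequence of grids, and any sequence of level-$\alpha$ tests, possibly randomized, that depend on the data only through the signs and ranks. Then
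\[
\adf_n\ge(1-o(1))\,\Delta_n^*/p.
\]
\end{theorem}

The minimum power over a sphere is at most the average. The bound therefore also applies to the maximin criterion of \cite[Theorem 3.9]{HS}.

\begin{remark}[Other covariance matrices]\label{rk:cov}
Let the data have an unknown covariance $\Sigma$, which must commute with $\G$ under the null hypothesis. Define deficiency in terms of $\Sigma^{-1/2}X_i$. Then Theorem \ref{thm:opt} holds unchanged. Under the hypotheses of Theorem \ref{thm:def}, the GWSR test has $\adf_n\le(\sqrt{\operatorname{cond}\Sigma}+o(1))\Delta/p$, where $\operatorname{cond}$ is the condition number (see Appendix \ref{pf:def}). The orders of growth found below thus hold for every $\Sigma$.
\end{remark}

\section{Dependence on the Group}\label{sec:group}
Let $d=p-\max_x\dim(\G x)$ be the dimension of the orbit space. It equals $p$ for finite groups, and $1$ for groups that are transitive on the sphere. The next theorem is proved in Appendix \ref{pf:rates}, independently of Section \ref{sec:def}.

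\begin{theorem}[Three regimes]\label{thm:rates}
Let $\G$ be a compact subgroup of ${\rm O}(p)$, with $\G=\{\pm1\}$ if $p=1$.
\begin{enumerate}
\item If $d=1$, then $\bD_n=2\Delta_n^*\sim\log\log n$.
\item If $d=2$, then $\bD_n\asymp\Delta_n^*\asymp\log^2n$.
\item If $d\ge3$, then $\bD_n\asymp\Delta_n^*\asymp n^{1-2/d}$.
\end{enumerate}
\end{theorem}

These orders do not distinguish central from sign symmetry. The leading constants do, as we show in Appendix \ref{pf:finite}.

\begin{theorem}[Finite groups]\label{thm:finite}
If $p\ge2$ and $\G$ is finite, then $\bD_n(\G)\sim|\G|^{-2/p}\,\bD_n(\{I\})$.
\end{theorem}

Only the order of the group enters. In the plane, \cite[Theorem 4.1]{CP} states that
\begin{equation}\label{eq:CP}
\bD_n(\{I\})\sim\tfrac12\log^2n .
\end{equation}
Combining these results with Theorem \ref{thm:def} gives the following.

\begin{corollary}[The three classical symmetries]
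For $p\ge3$ put $c_{p,n}=\bD_n(\{I\})/(pn^{1-2/p})$, which stays bounded away from $0$ and $\infty$. With a random Gaussian grid, the ratio of $\adf_n$ to the entry below tends to one in probability.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
&Central&Sign&Spherical\\\midrule
$p=2$&$\frac18\log^2n$&$\frac1{16}\log^2n$&$\frac12\log\log n$\\[3pt]
$p\ge3$&$2^{-2/p}c_{p,n}\,n^{1-2/p}$&$\frac14c_{p,n}\,n^{1-2/p}$&$\frac1p\log\log n$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

Passing from central to sign symmetry enlarges the group by a factor $2^{p-1}$, but divides the loss only by $4^{1-1/p}<4$. When $d\ge2$, we do not determine the leading constant for infinite groups or for the best grid.

\begin{remark}[The loss is not forced by distribution-freeness]\label{rk:comp}
Under sign symmetry, the vector of the $p$ univariate normal scores statistics is also exactly distribution-free. The test based on its norm has deficiency $\sim\frac12\log\log n$ for every $p$ (see Appendix \ref{pf:def}). For Gaussian shifts, $p\ge2$ and large $n$, it therefore has larger average power than every test based on the optimal transport signs and ranks of that group.
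\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}
We use two standard consequences of Borell's lemma \cite{Borell}. A centered log-concave real variable satisfies $\E\zeta^6\le C(\E\zeta^2)^3$. A tight family of log-concave laws has uniformly exponential tails.

\subsection{Proof of Theorem \ref{thm:lc} and Proposition \ref{prop:grid}}\label{pf:lc}
The orbit $\mathcal O=\Gamma\h$ is a compact submanifold, possibly disconnected, on which the norm is constant. The points having $u\in\mathcal O$ as a nearest point form the convex cone
\[
\mathcal C_u=\{y:\langle y,u\rangle\ge\langle y,u'\rangle\text{ for all }u'\in\mathcal O\},
\]
which lies in the normal space $\mathcal N_u$. For $y\in\mathcal N_u$, let $A_{u,y}$ be minus the Hessian at $u$ of the function $\langle y,\cdot\rangle$ on $\mathcal O$. It is linear in $y$, and positive semidefinite for $y\in\mathcal C_u$.

Consider the Gauss map $(u,y)\mapsto y$ on the normal bundle, as in \cite{CL}. Its derivative is block triangular, with diagonal blocks $A_{u,y}$ and the identity of $\mathcal N_u$. Its Jacobian is therefore $|\det A_{u,y}|$, read as $1$ if $\mathcal O$ is finite. Almost every point of $\R^{np}$ lies in exactly one $\mathcal C_u$. So, for measurable $\psi\ge0$, the area formula gives
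\[
\E\psi(\U,\X)=\int_{\mathcal O}\int_{\mathcal C_u}\psi(u,y)\det A_{u,y}\prod_jf(y_j)\,dy\,du .
\]
Take $\psi(u,y)$ to be the average of $F(g^{-1}y)$ over $\{g:g\h=u\}$, so that the left side is $\E F(\Y)$. Each such $g$ maps $\mathcal C_{\h}$ isometrically onto $\mathcal C_u$, preserving the determinant and the product. The inner integral is thus independent of $u$, and the density formula holds with $\mathcal N=\mathcal N_{\h}$ and
\[
\kappa(y)=\operatorname{vol}(\mathcal O)\,\det A_{\h,y}\,1_{\mathcal C_{\h}}(y).
\]
The determinant is log-concave on positive semidefinite matrices, so $\kappa$ is log-concave. This proves the theorem.

For the proposition, $\Delta(\h)=\ell(\h)+|\ba-\h|^2$ is the bias--variance identity. Using $\hat g$ as a competitor for the grid $\ba$ gives $\Delta(\ba)\le\E|\Y-\ba|^2=\ell(\h)$. The function $\sqrt\Delta$ is $1$-Lipschitz and tends to infinity with $|\h|$. Hence it has a minimizer, and there $\ba=\h$. Finally, let $\Y,\Y'$ be the order statistics of $\X,\HH$ for a minimizing grid. Then $\Delta_n^*\le\bD_n\le\E|\Y-\Y'|^2=2\Delta_n^*$.\qed

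\subsection{Proof of Proposition \ref{prop:power}}\label{pf:power}
The likelihood ratio of the alternative is $e^{\xi\cdot Z-|\xi|^2/2}$, where $Z=n^{-1/2}\sum_jS_jY_j$. Let $\varphi$ be the characteristic function of $W$ under the alternative. Put $\varphi_0(t)=e^{it\cdot B\xi-|t|^2/2}$ and $T=n/(3\sqrt{\delta_n})$. We first show that
\begin{equation}\label{eq:fourier}
\int_{|t|\le T}|\varphi(t)-\varphi_0(t)|\,dt=O(1/n).
\end{equation}
Let $A$ be the event $\sum_j|Y_j|^4\le n(1+\E|X_1|^4)$. The $|Y_j|$ are a permutation of the $|X_i|$. Hence $A^c$ has probability $O(n^{-k})$ for every $k$ under the null, and by Cauchy--Schwarz also under the alternative.

\emph{Step 1: $|t|\le\log n$.} Put $z_j(S)=n^{-1/2}(it\cdot Sb_j+\xi\cdot SY_j)$. Conditioning on $\Y$ gives
\[
\varphi(t)=e^{-|\xi|^2/2}\,\E\Big[1_A\prod_j\E_Se^{z_j(S)}\Big]+O(n^{-k}).
\]
On $A$ we have $\sum_j\max_S|z_j|^4\le C(1+|t|^4)/n$. Odd powers of $z_j$ have mean zero because $-I\in\G$. Expanding the logarithm of each factor yields
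\[
\varphi(t)=\varphi_0(t)\,\E\big[1_Ae^\zeta\{1+O((1+|t|^4)/n)\}\big]+O(n^{-k}),
\]
where
\[
\zeta=it^\top(\hat B-B)\xi+\tfrac12\xi^\top(\hat\Sigma-I)\xi,\quad
\hat B=\frac1n\sum_j\Pi(b_jY_j^\top),\quad\hat\Sigma=\frac1n\sum_i\Pi(X_iX_i^\top).
\]
The variable $t^\top\hat B\xi$ is linear in $\Y$, with coefficient vector of norm at most $|t||\xi|\sqrt{p/n}$. The matrix $\hat\Sigma$ is an i.i.d.\ average. By \eqref{eq:BL}, $\E\zeta=0$ and $\E|\zeta|^2\le C(1+|t|^2)/n$. On $A$ the real part of $\zeta$ is bounded, so $|e^\zeta-1-\zeta|\le C|\zeta|^2$. Therefore
\[
|\varphi(t)-\varphi_0(t)|\le Cn^{-1}(1+|t|^4)e^{-|t|^2/2}+O(n^{-k}).
\]

\emph{Step 2: $\log n\le|t|\le T$.} Under the alternative and given $\Y$, the $S_j$ are independent, with densities proportional to $\exp(\xi\cdot SY_j/\sqrt n)$. On $A$ these densities exceed $1/2$ for large $n$. Put $u=t/\sqrt n$. The $j$th conditional characteristic function then has modulus at most
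\[
\tfrac12+\tfrac12|\E_S\cos(u\cdot Sb_j)|\le1-\tfrac14\E_S\sin^2(u\cdot Sb_j).
\]
Let $J$ be an independent uniform index. Under the null, $S_JY_J\sim\gamma$ and $\E|S_JY_J-S_Jb_J|^2\le\delta_n/n$. By Minkowski's inequality, for large $n$,
\[
\big(\E\sin^2(u\cdot S_Jb_J)\big)^{1/2}\ge\Big(\frac{1-e^{-2|u|^2}}2\Big)^{1/2}-|u|\sqrt{\delta_n/n}\ge\Big(0.65-\frac13\Big)\min(1,|u|).
\]
Hence $|\varphi(t)|\le\exp(-\min(n,|t|^2)/40)+O(n^{-k})$, and \eqref{eq:fourier} follows.

\emph{Step 3: smoothing.} We use the classical argument of \cite[Section 11]{BR}. Let $m$ be the law of $W$ minus $N(B\xi,I)$. Fix a radius $\varrho$ in a bounded range, and put $\eta=\sup_x|m(\mathbb B(x,\varrho))|$, where $\mathbb B$ denotes a closed ball. Rescaling a fixed random vector gives a $V$ whose characteristic function vanishes for $|t|>T$ and for which $\PP(|V|\le\varepsilon)=3/4$, with $\varepsilon=C/T$. By Fourier inversion and \eqref{eq:fourier},
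\[
|\E m(\mathbb B(x-V,\varrho\pm\varepsilon))|\le C/n.
\]
If $|V|\le\varepsilon$, then $m(\mathbb B(x-V,\varrho+\varepsilon))\ge m(\mathbb B(x,\varrho))-C\varepsilon$. In every case this quantity is at least $-\eta-C\varepsilon$. Thus $\frac34m(\mathbb B(x,\varrho))\le\frac14\eta+C\varepsilon$. The radius $\varrho-\varepsilon$ gives the same bound for $-m$. Hence $\eta=O(\sqrt{\delta_n}/n)$.

At $\xi=0$, this estimate places the exact critical radius within $O(\sqrt{\delta_n}/n)$ of the Gaussian one. At general $\xi$, it then gives the power.\qed

\subsection{Proof of Theorem \ref{thm:def} and Remarks \ref{rk:cov} and \ref{rk:comp}}\label{pf:def}
Here and in Appendix \ref{pf:opt} we use $\Delta_n^*\to\infty$ and $\bD_n=o(n)$, which follow from Theorem \ref{thm:rates}.

Since $\Sigma_n=\E U_1U_1^\top$, we have $\|\Sigma_n-I\|=O(\sqrt{\Delta/n})$. So Proposition \ref{prop:power} applies to $b_j=\Sigma_n^{-1/2}h_j$, with $\delta_n=O(\Delta)$ and $B=\Sigma_n^{-1/2}C_n$, where $C_n=\E U_1X_1^\top$.

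The matrix $C_n$ is symmetric. Indeed, let $\psi$ be the support function of $\Gamma\h$, and let $A$ be antisymmetric. Then $\E\psi(e^{tA}X_1,\dots,e^{tA}X_n)$ does not depend on $t$, and differentiating at $0$ gives $\E U_1^\top AX_1=0$. Hence $D/n=I+\Sigma_n-2C_n$, and
\[
B^\top B=I-D/n+(C_n-\Sigma_n)\Sigma_n^{-1}(C_n-\Sigma_n),\qquad 2(C_n-\Sigma_n)=I-\Sigma_n-D/n.
\]
The power is therefore $\beta(|\xi|^2-\xi^\top D\xi/n)+O(e_n/n)$. Inverting $\beta$ gives the formula for $\df_n(\xi)$. Linearizing $\beta$ at $r^2$, with error $O(\Delta^2/n^2)$, and averaging gives the formula for $\adf_n$.

For a best grid, $\h=\ba$. Jensen's inequality gives $\sum_j|h_j|^4\le n\E|X_1|^4$. Also $C_n=\Sigma_n$, so $\Sigma_n=I-D/n$ and $e_n=o(\Delta)$.

For a random grid, $n^{-1}\sum_j|H_j|^4$ converges in probability and $n\|\Sigma_n-I\|^2=O_P(1)$. As $\sqrt\Delta$ is $1$-Lipschitz, $\Var\sqrt{\Delta(\HH)}\le1$, so $\Delta(\HH)/\bD_n\to1$ in probability. Now apply the deterministic result along almost surely convergent subsequences.

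\emph{Remark \ref{rk:cov}.} Put $X_i'=\Sigma^{-1/2}X_i$. Since $X_i\cdot Qh_j=X_i'\cdot Q\Sigma^{1/2}h_j$, the signs and ranks are those of $\X'$ for the grid $(\Sigma^{1/2}h_j)$. So Theorem \ref{thm:opt} applies. Next, $\U$ minimizes $\sum_i|\Sigma^{1/4}(X_i'-U_i)|^2$ over $\Gamma\h$, and hence $\E|\X'-\U|^2\le\sqrt{\operatorname{cond}\Sigma}\,\Delta$. Apply Proposition \ref{prop:power} with the same $b_j$, and note that
\[
0\le|\xi|^2-|B\xi|^2=\min_v\E(\xi\cdot X_1'-v\cdot U_1)^2\le\E(\xi\cdot(X_1'-U_1))^2 .
\]
Averaging over $\xi$ gives the upper bound.

\emph{Remark \ref{rk:comp}.} Under sign symmetry, the signs of all $np$ coordinates are i.i.d.\ and independent of the absolute values. This gives distribution-freeness. Under Gaussian shifts, the $p$ standardized statistics are independent. Each satisfies the univariate form of \eqref{eq:fourier} with $B^2=1-\ell_1/n$, where $\ell_1\sim\frac12\log\log n$ is the univariate $\Delta_n^*$. Telescoping the product gives \eqref{eq:fourier} for the vector. Step 3 then gives the deficiency $\ell_1+O(\sqrt{\ell_1})$.\qed

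\subsection{Proof of Theorem \ref{thm:opt}}\label{pf:opt}
Write $\phi=\phi(\hat g)$ for the test and $\ell=\ell(\h)\ge\Delta_n^*$. Put
\[
V=\E[Z\mid\hat g]=n^{-1/2}\sum_jS_ja_j,\qquad M=\Cov V=I-\frac1n\sum_j\Pi(K_{jj}),
\]
where $K_{jk}$ are the $p\times p$ blocks of $K$. Then $0\preceq M\preceq I$ and $\tr(I-M)=\ell/n$. Let $\Lambda_M(w)$ be the average of $\exp(\xi^\top M^{1/2}w-\frac12\xi^\top M\xi)$ over $|\xi|=r$. The function $\Lambda_I$ is radial, with positive radial derivative away from the origin. Passing to subsequences, we may assume that $M\to M_\infty$.

\emph{Case 1: $M_\infty=I$.} Put $\mathbf v=(n^{-1/2}S_j^\top\xi)_j$, so that $|\mathbf v|=r$. The likelihood ratio of $\hat g$ is
\[
L_\xi=e^{\xi\cdot V-r^2/2}\,\E_{\Y}e^{\langle\mathbf v,\Y-\ba\rangle}.
\]
Given $\hat g$, the variable $\zeta=\langle\mathbf v,\Y-\ba\rangle$ is centered and log-concave, with variance $\tau^2=\mathbf v^\top K\mathbf v\le r^2$. Cauchy--Schwarz, Borell's lemma and \eqref{eq:BL} give $\E_{\Y}|\zeta|^3e^{|\zeta|}\le C\tau^3$. Hence $\E_{\Y}e^\zeta=1+\tau^2/2+O(\tau^3)$.

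Now $\tau^2=n^{-1}\sum_{j,k}\xi^\top S_jK_{jk}S_k^\top\xi$ has mean $\bar\tau^2=\xi^\top(I-M)\xi$. Because $\E S=0$, terms belonging to different unordered pairs $\{j,k\}$ are uncorrelated. Using $K\preceq I$,
\[
\Var(\tau^2)\le Cn^{-2}\tr K^2\le C\ell/n^2 .
\]
We have $\E_{\Y}e^\zeta=e^{\bar\tau^2/2}+O(|\tau^2-\bar\tau^2|+\bar\tau^3)$, and $\E e^{2\xi\cdot V}\le\E e^{2\xi\cdot Z}\le C$. Therefore
\[
\E\big|L_\xi-e^{\xi\cdot V-\xi^\top M\xi/2}\big|\le C\big(\sqrt\ell/n+(\ell/n)^{3/2}\big)=o(\ell/n).
\]
With $W=M^{-1/2}V$, the average power of every test $\phi(\hat g)$ is thus $\E[\phi\Lambda_M(W)]+o(\ell/n)$.

Let $\phi^*$ be the level-$\alpha$ test that rejects for large $|W|$. Proposition \ref{prop:power} applies with $b_j=M^{-1/2}a_j$, $\delta_n=O(\ell)$ and $B=M^{1/2}$. So $\phi^*$ has average power $\beta(r^2(1-\ell/(np)))+o(\ell/n)$. Let $k$ be the value of $\Lambda_I$ on the critical sphere of $\phi^*$. Since $\E\phi\le\E\phi^*$,
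\[
\E[(\phi-\phi^*)\Lambda_M(W)]\le\E[(\phi-\phi^*)(\Lambda_M(W)-k)].
\]
On compact sets $\Lambda_M-\Lambda_I=O(\ell/n)$, and outside a fixed compact set $\Lambda_M>k$. The last integrand is therefore nonpositive outside a shell of width $O(\ell/n)$ around the critical sphere. On the shell it is $O(\ell/n)$, and the shell has probability $o(1)$ by Step 3 of Appendix \ref{pf:power}. So $\phi$ gains at most $o(\ell/n)$ over $\phi^*$, which gives $\adf_n\ge(1-o(1))\ell/p$.

\emph{Case 2: $M_\infty\ne I$.} We show that the average power stays bounded away from $\beta(r^2)$, so that $\adf_n\ge cn$. Let $\phi^0(Z)$ be the $\chi^2$ test, and $k$ the value of $\Lambda_I$ on its critical sphere. The average power of $\phi$ falls short of $\beta(r^2)$ by at least $\E[|\phi^0(Z)-\phi|\,|\Lambda_I(Z)-k|]$. If this tends to zero along a subsequence, then so does $\E|\phi^0(Z)-\phi|$.

Let $Z'=n^{-1/2}\sum_jS_jY_j'$, with the same signs and an independent copy $\Y'$ of $\Y$. Since $(\hat g,Z')$ has the law of $(\hat g,Z)$, it follows that $\PP(\phi^0(Z)\ne\phi^0(Z'))\to0$.

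Given $(\Y,\Y')$, the pair $(Z,Z')$ is a sum of independent centered vectors. Its diagonal covariance blocks tend to $I$ in probability. The off-diagonal block $n^{-1}\sum_j\Pi(Y_jY_j'^\top)$ has mean $M$, and its entries have variance $O(1/n)$ by \eqref{eq:BL}. By Lyapunov's theorem, $(Z,Z')$ converges to a Gaussian pair in which $Z'$ given $Z$ has covariance $I-M_\infty^2\ne0$. In the limit, the event that $\phi^0(Z)=0$ and $\phi^0(Z')=1$ has positive probability. This is a contradiction.\qed

\subsection{Proof of Theorem \ref{thm:rates}}\label{pf:rates}
\emph{The case $d=1$.} The orbits are spheres, so \eqref{eq:OT} matches the norms in increasing order. Hence $\bD_n=2\Delta_n^*=2\sum_k\Var R_{(k)}$, where the $R_{(k)}$ are the order statistics of a $\chi_p$ sample. Let $F$ be the $\chi_p$ distribution function and $q=F'\circ F^{-1}$. The function $q$ is concave, because $F'$ is log-concave. Put $t=k/(n+1)$, $s^2=t(1-t)/n$, and $V=F(R_{(k)})\sim{\rm Beta}(k,n+1-k)$. Then
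\[
\zeta_{n,k}:=\frac{q(t)}s\big(R_{(k)}-F^{-1}(t)\big)=\frac1s\int_t^V\frac{q(t)}{q(u)}\,du .
\]
By concavity, $q(u)/q(t)$ lies between $u/t$ and $(1-u)/(1-t)$. The variables $(V-t)/s$, $\log(V/t)$ and $\log((1-V)/(1-t))$ are tight, uniformly in $n$ and $k$. As $\min(k,n-k)\to\infty$, they tend in law to $N(0,1)$, $0$ and $0$. So the $\zeta_{n,k}$ are tight, and are asymptotically standard normal in that limit. They are log-concave, so their variances are bounded and tend to $1$ in that limit.

It remains to sum $s^2/q(t)^2$. Near $0$ we have $q(t)\asymp t^{1-1/p}$, so the indices with $t\le1-\varepsilon$ contribute $O_\varepsilon(1)$. Near $1$ we have $q(t)^2\sim2(1-t)^2\log\frac1{1-t}$. With $j=n+1-k$, the terms there are asymptotic to $1/(2j\log(n/j))$. Their sum is $\sim\frac12\log\log n$, and bounded $j$ contribute $o(1)$.

\emph{Upper bounds for $d\ge2$.} Let $\mu=n^{-1}\sum_i\E_S\delta_{SX_i}$, and define $\nu$ from $\HH$ in the same way. Writing $\W$ for the quadratic Wasserstein distance, we have
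\begin{equation}\label{eq:W}
\min_g|\X-g\HH|^2=n\W^2(\mu,\nu).
\end{equation}
One inequality follows by averaging the optimal matching over $\G$. The other follows from Birkhoff's theorem, applied to the masses that a coupling sends between orbits. Lemma \ref{lem:smooth}(i) and \eqref{eq:Peyre} give
\begin{equation}\label{eq:semi}
\E\W^2(\mu,\gamma)\le Cv_n/n,
\end{equation}
where $v_n=\log^2n$ if $d=2$ and $v_n=n^{1-2/d}$ if $d\ge3$. Hence $\bD_n\le Cv_n$.

\emph{Lower bound for $d\ge3$.} Some $d$ invariant polynomials form a submersion on a closed ball $\mathbb B$ (see Appendix \ref{sec:aux}). They are constant on orbits and locally Lipschitz. Thus, for $\varrho\le1$, the points of $\mathbb B$ within distance $\varrho$ of any one orbit have measure at most $C\varrho^d$. Every grid therefore satisfies $\Delta(\h)\ge n\varrho^2(\gamma(\mathbb B)-Cn\varrho^d)$. Take $\varrho=cn^{-1/d}$.

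\emph{Lower bound for $d=2$.} Let $\vartheta$ be the geodesic distance on the unit sphere to a fixed orbit. The set $\{a\le\vartheta\le b\}$ is covered by the normal exponential image of the product of the unit normal bundle of that orbit with $[a,b]$. Its measure is therefore at most $C(b-a)$, so the distribution function $G$ of $\vartheta$ is Lipschitz.

The increasing map $T(r)=(-2\log(1-F(r)))^{1/2}$ sends $\chi_p$ to $\chi_2$ and vanishes at $0$. It is Lipschitz, since $T'(r)=O(r^{p/2-1})$ at $0$ and $T'(r)\to1$ at infinity. Consequently
\[
x\mapsto T(|x|)\exp\big(2\pi i\,G(\vartheta(x/|x|))\big)\in\mathbb C
\]
is Lipschitz and $\G$-invariant, and sends $\gamma$ to the planar standard Gaussian. Applying it to both samples and using \eqref{eq:CP} gives $\bD_n\ge c\log^2n$.

In all cases, Proposition \ref{prop:grid} transfers the bounds between $\bD_n$ and $\Delta_n^*$.\qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{pf:finite}
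On a small set, a symmetrized sample looks like an ordinary one. We cut the optimal matching of one model into patches, move the patches to the other model, and match the leftover mass separately.

In the first model, the two point clouds are $\{QX_i\}$ and $\{QH_i\}$, where $Q\in\G$ and $i\le n$. The second model is formed in the same way from the trivial group, with sample size $n$ if $p\ge3$ and $|\G|n$ if $p=2$. In either model, $\M=\{(QX_i,QU_i)\}$ is an optimal coupling of the clouds, by \eqref{eq:W}. Its total cost has mean $\asymp v_n$, and in the first model this mean is $|\G|\bD_n(\G)$.

Call either model the target, with $N$ points per cloud, and the other the source, with $N'$ points per cloud. Put $\lambda=(N/N')^{1/p}$. We prove that
\begin{equation}\label{eq:goal}
\E\cost(\text{target})\le\lambda^{p-2}\,\E\cost(\text{source})+o(v_n).
\end{equation}
Using this in both directions, together with \eqref{eq:CP} when $p=2$, proves the theorem.

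\emph{Step 1: concentration.} The variance of a function of $(\X,\HH)$ is at most the sum of its expected conditional variances given $\HH$ and given $\X$. Given either sample, regarded as the grid, a sum over $\M$ is a function of the order statistics of the other sample. So \eqref{eq:BL} yields
\[
\Var\sum_{(x,y)\in\M}F(x,y)\le C\,\E\sum_{(x,y)\in\M}|\nabla F(x,y)|^2,
\]
where $|\nabla F|$ is the local Lipschitz constant. This has two consequences.
\begin{itemize}
\item[(C1)] If $\chi$ is bounded and Lipschitz, then $\sum_{\M}\chi(x)|x-y|^2$ is within $o_P(v_n)$ of its mean. Indeed, all points have norm $O(\sqrt{\log n})$ outside an event of probability $n^{-10}$, so the variance is $O(v_n\log n)=o(v_n^2)$.
\item[(C2)] If $F$ is Lipschitz and $F(x,y)=-F(y,x)$, then $\sum_{\M}F=O_P(\sqrt n)$. The mean vanishes because the two clouds are exchangeable.
\end{itemize}

\emph{Step 2: patches.} Fix $\delta\in(0,\frac14)$, and take $\Omega_\delta$ from Lemma \ref{lem:smooth}(ii). We construct finitely many open sets $O_k,O_k'$, bijections $\Phi_k:O_k'\to O_k$, and functions $\chi_k\ge0$ vanishing off $O_k$. Let $\chi_k'$ equal $\chi_k\circ\Phi_k$ on $O_k'$ and $0$ elsewhere. We require the following.
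\begin{itemize}
\item[(a)] Each $O_k$ and $O_k'$ has Gaussian measure less than $1/|\G|$ and is disjoint from its images under $\G\setminus\{I\}$.
\item[(b)] $\Phi_k$ is $(1+\delta)/\lambda$-Lipschitz and pushes $N'\gamma|_{O_k'}$ to $N\gamma|_{O_k}$.
\item[(c)] The function $w=1-\sum_k\chi_k$ is at least $\delta$ everywhere and at most $2\delta$ on $\Omega_\delta$. Also $\sum_k\chi_k'\le\lambda^p$.
\item[(d)] $|\chi_k'(x)-\chi_k'(y)|\le C_\delta|x-y|/(1+|x|)$.
\end{itemize}
If $p=2$, then $\lambda=1$. Take narrow sectors $O_k=O_k'$ and $\Phi_k={\rm id}$. Form the $\chi_k$ by multiplying $1-\delta$, a radial cutoff vanishing on $|x|\le1$, and a Lipschitz partition of unity on the directions of $\Omega_\delta$.

If $p\ge3$, apply the normal distribution function to each coordinate, so that $\gamma$ becomes Lebesgue measure on $(0,1)^p$. Let $\psi$ be a Lipschitz probability density supported in $(-s,s)^p$. Let $u_k$ run over the points of $\eta\mathbb Z^p$ within sup-distance $s$ of $\Omega_\delta$. In these coordinates set
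\[
O_k=u_k+(-s,s)^p,\qquad\Phi_k(u)=u_k+(u-u_k)/\lambda,\qquad\chi_k(u)=(1-\tfrac32\delta)\eta^p\psi(u-u_k),
\]
and $O_k'=\Phi_k^{-1}O_k$. As $\Omega_\delta$ is compact, (a), (b) and (d) hold for small $s$. The sums in (c) are Riemann sums, so (c) then holds for small $\eta$.

\emph{Step 3: moving the patches.} By (a) and (b), the number of points of a target cloud in $O_k$ and the number of points of a source cloud in $O_k'$ are binomial, with equal means and variances $\asymp n$. Given these numbers, the points are i.i.d., with laws that correspond under $\Phi_k$.

For each $k$, draw a pair of source clouds conditionally on their points in $O_k'$ being the $\Phi_k$-preimages of the target points in $O_k$. This is possible with probability tending to one. By the local limit theorem for the counts, the law of the resulting pair is contiguous to the source law. Its optimal matching $\M_k$ therefore has cost $O_P(v_n)$ and satisfies (C1) and (C2), with means computed under the source law.

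For each $k$ and each $(x,y)\in\M_k$, send mass $\min(\chi_k'(x),\chi_k'(y))$ from $\Phi_kx$ to $\Phi_ky$. By (b), (c) and (C1), this partial coupling of the target clouds costs at most
\begin{equation}\label{eq:partial}
(1+\delta)^2\lambda^{p-2}\,\E\cost(\text{source})+o_P(v_n).
\end{equation}
Let $\mu,\nu$ be the uniform laws on the target clouds, and put $\epsilon=v_n/n$. After division by $N$, the unused masses are $(w+e)\mu$ and $(w+e')\nu$. Here $e(z)\in[0,1]$ is the sum, over $k$ with $z\in O_k$, of $(\chi_k'(x)-\chi_k'(y))_+$, where $(x,y)\in\M_k$ and $\Phi_kx=z$. The function $e'$ is defined symmetrically. By (d),
\begin{equation}\label{eq:e2}
\int(1+|z|)^2e^2\,d\mu+\int(1+|z|)^2e'^2\,d\nu=O_P(\epsilon).
\end{equation}
For $f\in C_c^\infty$, let $f_k$ be a bounded Lipschitz extension of $f\circ\Phi_k$. Apply (C2) to the function
$f_k(x)(\chi_k'(x)-\chi_k'(y))_+-f_k(y)(\chi_k'(y)-\chi_k'(x))_+$. Summing over $k$ gives
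\begin{equation}\label{eq:weak}
\int fe\,d\mu-\int fe'\,d\nu=O_P(n^{-1/2})=o_P(\sqrt\epsilon).
\end{equation}

\emph{Step 4: spreading the error.} Let $T$ be the optimal map from $\gamma$ to $\mu$, and put $\tilde e=e\circ T$. Define $\tilde e'$ from $\nu$ in the same way. We claim that
\begin{equation}\label{eq:spread}
\W^2(e\mu,\tilde e\gamma)+\W^2(e'\nu,\tilde e'\gamma)+\|(\tilde e-\tilde e')\gamma\|_{-1}^2=o_P(\epsilon),
\end{equation}
where the seminorm is that of Appendix \ref{sec:aux}.

Put $R=\infty$ if $p\ge3$, and $R=1+\sqrt{2\log n}$ if $p=2$. With probability tending to one, all target points have norm at most $R$. Fix $\eta\in(0,\frac12)$. Suppose that, for some $z$ with $|z|\le R$, the point $x=Tz$ satisfies $e(x)>0$ and $|x-z|\ge\varrho:=\eta(1+|x|)$. Let $\mathbb B$ be the ball of radius $\varrho/8$ centered on the segment $[x,z]$, at distance $\varrho/2$ from $x$. For $z'\in\mathbb B$, monotonicity of $T$ gives
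\[
(Tz'-z')\cdot(z'-z)\ge(x-z')\cdot(z'-z)\ge\tfrac14\varrho\,|z'-z|.
\]
Hence $\W^2(\mu,\gamma)\ge\eta^2\gamma(\mathbb B)/16$. If $p\ge3$, then $x$ lies in a fixed compact set, so $\gamma(\mathbb B)\ge c$. If $p=2$, then $\mathbb B$ contains a ball of radius $\eta/16$ centered within $(1-\eta/32)R$ of the origin; to see this, treat $|x|\ge R/2$ and $|x|<R/2$ separately. In that case $\gamma(\mathbb B)\ge n^{-1+c}$. By \eqref{eq:semi}, the probability that such a $z$ exists tends to zero.

When no such $z$ exists, Cauchy--Schwarz gives
\[
\int\tilde e\,|Tz-z|^2d\gamma\le\eta\Big(\int(1+|x|)^2e^2d\mu\Big)^{1/2}\W(\mu,\gamma)+4\int_{|z|>R}|z|^2d\gamma=\eta\,O_P(\epsilon)+o(1/n).
\]
As $\eta$ is arbitrary, this handles the first term of \eqref{eq:spread}, and the second is the same.

For the third, $(\tilde e-\tilde e')/\sqrt\epsilon$ is bounded in probability in $L^2(\gamma)$, by \eqref{eq:e2}. For $f\in C_c^\infty$, Cauchy--Schwarz gives $\int f\tilde e\,d\gamma-\int fe\,d\mu=O_P(\epsilon)$, and likewise for $e'$. By \eqref{eq:weak} and the density of $C_c^\infty$, every Hermite coefficient of $(\tilde e-\tilde e')/\sqrt\epsilon$ tends to zero in probability. The series \eqref{eq:herm} now gives the claim.

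\emph{Step 5: matching the leftover mass.} With the notation of Lemma \ref{lem:smooth}, move $(w+e)\mu$ to $\mu^w+\tilde e\gamma$, and $(w+e')\nu$ to $\nu^w+\tilde e'\gamma$. These measures have the same mass as
\[
\rho=\Big(w+\tilde e+\int w\,d(\mu-\gamma)\Big)\gamma,
\]
and $\rho\ge\frac\delta2\gamma$ with probability tending to one. Compare both with $\rho$ by \eqref{eq:Peyre}. By \eqref{eq:spread}, the unused masses can be coupled at cost $\Xi+o_P(\epsilon)$, where
\[
\Xi=C\sum_{m\in\{\mu,\nu\}}\big(\W^2(wm,m^w)+\delta^{-1}\|m^w-w\gamma\|_{-1}^2\big).
\]
Lemma \ref{lem:smooth}(ii) gives $\E\Xi\le C\delta\epsilon$, with $C$ independent of $\delta$. So $\Xi\le2C\delta\epsilon$ with probability at least $\frac12$. Add $N$ times the leftover cost to \eqref{eq:partial}. The target cost is within $o_P(v_n)$ of its mean by (C1), so
\[
\E\cost(\text{target})\le(1+\delta)^2\lambda^{p-2}\,\E\cost(\text{source})+C\delta v_n+o(v_n).
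\]
Letting $\delta\to0$ proves \eqref{eq:goal}.\qed

\section{Some Auxiliary Results}\label{sec:aux}
Throughout, $d\ge2$ and $\epsilon=v_n/n$. For a signed measure $m$, let
\[
\|m\|_{-1}=\sup\Big\{\int f\,dm:\ \int f\,d\gamma=0,\ \int|\nabla f|^2d\gamma\le1\Big\}.
\]
This seminorm vanishes on multiples of $\gamma$. Let $P_t$ be the Ornstein--Uhlenbeck semigroup, with kernel $p_t$ relative to $\gamma$. If $f_k$ is the Hermite component of $f$ of degree $k$, then
\begin{equation}\label{eq:herm}
\|f\gamma\|_{-1}^2=\sum_{k\ge1}\frac{\|f_k\|_2^2}k\le C\int_0^1\|P_{s/2}f\|_2^2\,ds,\qquad\|P_tf-f\|_2^2\le t\|\nabla f\|_2^2 .
\end{equation}
We use the inequality $\W(m,\rho)\le2\|m-\rho\|_{\dot H^{-1}(\rho)}$ for measures of equal mass \cite{Peyre,Ledoux}, in the form
\begin{equation}\label{eq:Peyre}
\W^2(m,\rho)\le4c^{-1}\|m-\rho\|_{-1}^2\qquad\text{if }\rho\ge c\gamma.
\end{equation}

We also need some classical invariant theory \cite{DK}. The $\G$-invariant polynomials form a finitely generated graded algebra and separate orbits. By the rank theorem, a set of generators has generic Jacobian rank $d$, so the algebra has transcendence degree $d$. Let $m_k$ be the dimension of its part of degree $k$. The Hilbert--Serre theorem then gives $\sum_km_ke^{-ks}\le Cs^{-d}$ for $0<s\le3$.

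\begin{lemma}[Local trace bound]\label{lem:trace}
Let $\bar p_s(x)=\E_Sp_s(x,Sx)$. For $0<s\le3$ and $R\ge1$,
\[
\int\bar p_s\,d\gamma\le Cs^{-d},\qquad\int_{|x|\le R}\bar p_s\,d\gamma\le C(R/\sqrt s)^d,\qquad\bar p_s\,d\gamma\le Cs^{-p/2}dx .
\]
\end{lemma}
\begin{proof}
The Hermite polynomials of degree $k$ and the homogeneous polynomials of degree $k$ are isomorphic ${\rm O}(p)$-modules. Hence $\int\bar p_s\,d\gamma=\sum_km_ke^{-ks}$, which gives the first bound. With $x=2\sqrt{\sinh s}\,z$, Mehler's formula reads
\[
\bar p_s(x)\,d\gamma(x)=(e^s/\pi)^{p/2}\,e^{-4\sinh^2(s/2)|z|^2}\,\E_Se^{-|z-Sz|^2}\,dz .
\]
This gives the third bound. Put $\Theta(r)=\int_{|z|\le r}\E_Se^{-|z-Sz|^2}dz$. Restricting the first bound to $|z|\le1/s$ shows that $\Theta(r)\le Cr^d$ for $r\ge1/3$. The second integral is at most $C\Theta(R/\sqrt s)$.
\end{proof}

As in \cite{LZ}, we smooth for a time that depends on position. On the shell $A_k=\{k-1\le|x|<k\}$ let $t(x)=t_k$. If $d\ge3$, take $t_k=\min(1,e^kn^{-2/d})$. If $d=2$, take $t_k=1/n$ for $k\le R_n:=\lceil3\sqrt{\log n}\rceil$, and $t_k=1$ otherwise. For $\mu=n^{-1}\sum_i\E_S\delta_{SX_i}$ and a measurable $w:\R^p\to[0,1]$, put
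\[
\mu^w=\int P_{t(x)}(x,\cdot)\,w(x)\,\mu(dx).
\]

\begin{lemma}[Smoothing]\label{lem:smooth}
\begin{enumerate}
\item[(i)] $\E\W^2(\mu,\mu^1)+\E\|\mu^1-\gamma\|_{-1}^2\le C\epsilon$.
\item[(ii)] Let $\G$ be finite and $\delta\in(0,\frac14)$. There is an invariant set $\Omega_\delta$ of points with trivial stabilizer such that, whenever $w\le2\delta$ on $\Omega_\delta$ and $n$ is large,
\[
\E\W^2(w\mu,\mu^w)\le C\delta\epsilon,\qquad\E\|\mu^w-w\gamma\|_{-1}^2\le C\delta^2\epsilon .
\]
The constant does not depend on $\delta$, and the same bounds hold for the unsymmetrized empirical measure. If $p\ge3$, then $\Omega_\delta$ is compact. If $p=2$, it is the part of a closed cone where $|x|\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar w\ge w$ be bounded and invariant. The semigroup moves $x$ by a mean squared distance at most $Ct(1+|x|^2)$ in time $t$. Together with the last inequality in \eqref{eq:herm}, this gives
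\[
\E\W^2(w\mu,\mu^w)\le C\sum_kk^2t_k\int_{A_k}\bar w\,d\gamma,\qquad
\|\E\mu^w-w\gamma\|_{-1}\le\sum_k\Big(t_k\int_{A_k}\bar w^2d\gamma\Big)^{1/2}.
\]
Next, $\mu^w$ is an average of $n$ i.i.d.\ positive measures, and the one generated by $x$ is at most $\bar w(x)\E_SP_{t(x)}(Sx,\cdot)$. The first inequality in \eqref{eq:herm} and the semigroup property give
\[
\E\|\mu^w-\E\mu^w\|_{-1}^2\le\frac Cn\sum_k\int_{2t_k}^3\int_{A_k}\bar w^2\,\bar p_s\,d\gamma\,ds .
\]
By Lemma \ref{lem:trace}, the shells with $t_k=1$ contribute $O(1/n)$ in total to this variance.

For (i), take $\bar w=1$. If $d\ge3$, the transport cost and the squared bias are $O(n^{-2/d})$, because $\gamma(A_k)$ decays faster than exponentially. The rest of the variance is at most
\[
\frac Cn\sum_{k:\,t_k<1}k^dt_k^{1-d/2}\le Cn^{-2/d}\sum_kk^de^{-k(d/2-1)}\le C\epsilon.
\]
If $d=2$, the transport cost and the squared bias are $O(1/n)$, and the variance is at most $CR_n^2\log n/n$.

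For (ii), take $\bar w=2\delta+1_{\Omega_\delta^c}$. Use the pointwise bound of Lemma \ref{lem:trace}, which also holds for the trivial group. If $p\ge3$, the variance is at most
\[
C\epsilon\sum_ke^{-k(p/2-1)}\int_{A_k}\bar w^2dx+O(1/n).
\]
The points with trivial stabilizer form an open set of full measure. As compact invariant sets $\Omega_\delta$ exhaust it, $\bar w\to2\delta$ almost everywhere. After bounding $t_k$ by $e^k\epsilon$ in the first two series, dominated convergence in all three gives the claim. If $p=2$, the variance is at most $Cn^{-1}(1+\log n\int_{|x|\le R_n}\bar w^2dx)$. It suffices to omit from the cone open sectors of total angle at most $\delta^2$ around the finitely many reflection axes.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABZ} W. Albers, P. J. Bickel and W. R. van Zwet (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. \emph{Ann. Statist.} 4.
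\bibitem{AGT} L. Ambrosio, M. Goldman and D. Trevisan (2021). On the quadratic random matching problem in two-dimensional domains. arXiv:2110.14372.
\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173.
\bibitem{BB} F. Barthe and C. Bordenave (2013). Combinatorial optimization over two random point sets. \emph{S\'eminaire de Probabilit\'es} XLV.
\bibitem{BR} R. N. Bhattacharya and R. Ranga Rao (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\bibitem{BZ} P. J. Bickel and W. R. van Zwet (1978). Asymptotic expansions for the power of distributionfree tests in the two-sample problem. \emph{Ann. Statist.} 6.
\bibitem{BoL} S. Bobkov and M. Ledoux (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261.
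\bibitem{Borell} C. Borell (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.
\bibitem{BL} H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\bibitem{CP} E. Caglioti and F. Pieroni (2023). Random matching in 2D with exponent 2 for Gaussian densities. arXiv:2302.02602.
\bibitem{Chen} Z. Chen, M. A. Katsoulakis, L. Rey-Bellet and W. Zhu (2023). Sample complexity of probability divergences under group symmetry. arXiv:2302.01915.
\bibitem{CL} S.-S. Chern and R. K. Lashof (1957). On the total curvature of immersed manifolds. \emph{Amer. J. Math.} 79.
\bibitem{CD} M. Cuturi and A. Doucet (2014). Fast computation of Wasserstein barycenters. \emph{Proc. ICML}.
\bibitem{DBS} N. Deb, B. B. Bhattacharya and B. Sen (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
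\bibitem{DS} N. Deb and B. Sen (2019). Multivariate rank-based distribution-free nonparametric testing using measure transportation. arXiv:1909.08733.
\bibitem{DK} H. Derksen and G. Kemper (2015). \emph{Computational Invariant Theory}, 2nd ed. Springer.
\bibitem{Fraser} D. A. S. Fraser (1957). Most powerful rank-type tests. \emph{Ann. Math. Statist.} 28.
\bibitem{Hallin} M. Hallin, E. del Barrio, J. Cuesta-Albertos and C. Matr\'an (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49.
\bibitem{HM} M. Hallin and G. Mordant (2021). On the finite-sample performance of measure transportation-based multivariate rank tests. arXiv:2111.04705.
\bibitem{HL} J. L. Hodges and E. L. Lehmann (1970). Deficiency. \emph{Ann. Math. Statist.} 41.
\bibitem{HS} Z. Huang and B. Sen (2023). Multivariate symmetry: distribution-free testing via optimal transport. arXiv:2305.01839v1.
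\bibitem{HGT} M. Huesmann, M. Goldman and D. Trevisan (2024). Asymptotics for random quadratic transportation costs. Preprint.
\bibitem{Ledoux} M. Ledoux (2017). On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI} 457.
\bibitem{LZ} M. Ledoux and J.-X. Zhu (2019). On optimal matching of Gaussian samples III. arXiv:1911.07579.
\bibitem{Peyre} R. Peyre (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24.
\bibitem{TJ} B. Tahmasebi and S. Jegelka (2023). Sample complexity bounds for estimating probability divergences under invariances. arXiv:2311.02868.
\bibitem{Tal} M. Talagrand (2018). Scaling and non-standard matching theorems. \emph{C. R. Math. Acad. Sci. Paris} 356.
\bibitem{Xu} Y. Xu (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.
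\end{thebibliography}
\end{document}
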